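# Minimax Rates for State-Adaptive Model Averaging over Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the statistical cost of learning smooth state-dependent weights for $M$ competing models when $M$ may grow with the sample size $n$. The weights have Sobolev smoothness $\nu$ in $s$ of $d$ state coordinates, and every model may be misspecified. For bounded data, the minimax excess risk is of order

$$\min\{Mn^{-2\nu/(2\nu+s)},\,M^{s/(2\nu)}n^{-1/2}\}+\frac{\log d}{n}\ \ \text{ if }\nu>\frac s2,\qquad Mn^{-\nu/s}+\frac{\log d}{n}\ \ \text{ if }\nu<\frac s2,$$

truncated at one. Upper and lower bounds agree up to constants, with a logarithmic gap only at $\nu=s/2$. For every $\nu$, uniformly consistent learning is possible exactly when $M=o(n^{\nu/s})$ and $\log d=o(n)$. When the library has limited redundancy, the rate instead saturates at $(\log M/n)^{\nu/(2\nu+2s)}$. These results sharpen the sparse-oracle inequality of Arvanitis and Stengos (2026) and extend the optimal rates of convex aggregation to state-dependent weights.

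**Keywords:** Adaptive model averaging; Convex aggregation; Oracle inequalities; Minimax rates; Misspecification; Sparse state learning.

## 1 Introduction

Forecasters often have many more candidate models than they can examine individually, and the ranking of those models may change with the economic environment. Model averaging addresses the first difficulty and state-dependent weighting addresses the second. Doing both requires estimating one weight function for each model. It is therefore natural to ask how large a library a given sample can support.

For fixed weights the answer is classical. The best convex combination of $M$ bounded predictors can be learned with excess risk $M/n$ when $M\le\sqrt n$, and $\sqrt{\log(eM/\sqrt n)/n}$ otherwise. These rates are optimal (Tsybakov, 2003; Lecué, 2013). Fixed averaging thus tolerates libraries of nearly exponential size.

Less is known for state-dependent weights. Arvanitis and Stengos (2026) take as their target the best smooth simplex-valued gate depending on at most $s$ state coordinates. Their Theorem 4.8 bounds the excess risk of a neural gate by a uniform concentration term plus approximation, regularization and optimization errors. For fixed $M$, its balanced rate is $n^{-\alpha/(2\alpha+1)}$ up to logarithms, where $\alpha=\frac{\nu}{s}\frac{s+2}{s+4}$. No lower bound is given.

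Related work establishes asymptotic optimality of state-varying or localized weights (Sun et al., 2025; Gao et al., 2026) and oracle inequalities for finite-dimensional routers (He et al., 2026; Ghosh et al., 2026). The closest nonparametric result is that of Rakhlin et al. (2017). For a class with entropy of order $\delta^{-p}$, they obtain excess risk $n^{-2/(2+p)}$ if $p<2$ and $n^{-1/p}$ if $p>2$. With $p=s/\nu$, this already gives our upper exponents when $M$ and $d$ are fixed, and we claim no novelty for that case. Their theorem does not determine the dependence on $M$. For $p>2$, their lower bound, which concerns unrestricted predictors, is $n^{-1/(p-1)}$.

This paper establishes three results. First, we prove an oracle inequality with explicit dependence on the library size, the smoothness radius and the number of state coordinates. Its main ingredient is a multiscale bound showing that the simplex constraint reduces the Gaussian width of $M$ smooth weight functions from order $M\sqrt n$ to order $M^{s/(2\nu)}\sqrt n$ when $\nu>s/2$. Second, we prove matching lower bounds. For $\nu<s/2$, they use the boundary of the simplex and apply to every gate-valued rule, smooth or not. Third, we show how the rate depends on the redundancy of the library. To our knowledge, these joint rates are new.

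Section 2 defines the target, Section 3 describes the estimator, and Section 4 states the results. All proofs are in the Supplement.

## 2 State-Adaptive Predictive Geometry

We use the framework of Arvanitis and Stengos (2026). An observation is $(Y,X,S)$, with law $\mathbb P$ and state $S\in[0,1]^d$. The library $\boldsymbol f=(f_1,\dots,f_M)'$ is fixed, or fitted on independent data. A *gate* is a measurable map $w$ from states to the probability simplex $\Delta^M$. Its predictor and risk are

$$f_w(X,S)=\sum_{m=1}^M w_m(S)f_m(X),\qquad R(w)=\mathbb P\big[(Y-f_w)^2\big].$$

Let $\|\cdot\|_{\nu,q}$ be the norm of $W^{\nu,q}$ on a unit cube. For noninteger $\nu$ this is the Slobodeckij norm, or the Hölder norm if $q=\infty$. For $A\subseteq\{1,\dots,d\}$, define

$$\mathcal W_A(L)=\Big\{w:[0,1]^A\to\Delta^M\text{ continuous}:\ \min_{c\in[0,1]}\|w_m-c\|_{\nu,q}\le L\text{ for all }m\Big\}.$$

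Its elements are viewed as gates that ignore the coordinates outside $A$. The sparse oracle risk is

$$R_s^\star=\min_{|A|\le s}\ \min_{w\in\mathcal W_A(L)}R(w).$$

The radius $L$ measures how far each weight may depart from a constant. The ideal class of Arvanitis and Stengos imposes $\|w_m\|_{\nu,q}\le C_W$. It is contained in $\mathcal W_A(C_W)$ and contains $\mathcal W_A(C_W-1)$. Our upper bounds therefore apply to their oracle, and so do our lower bounds when $C_W\ge2$.

## 3 Smoothness-Constrained Learning of the Gate

Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical risks $R^{(1)}$ and $R^{(2)}$.

**Step 1: Fitting within supports.** For each $|A|\le s$, choose a gate $\widehat w_A$ on the coordinates in $A$ such that

$$\min_{w\in\mathcal W_A(L)}\sup_x\|\widehat w_A(x)-w(x)\|_1\le a_n,\qquad R^{(1)}(\widehat w_A)\le\min_{w\in\mathcal W_A(L)}R^{(1)}(w)+\varepsilon_n. \tag{1}$$

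The tolerances $a_n,\varepsilon_n\ge0$ are deterministic.

**Step 2: Combining supports.** Let $\widehat A$ minimize $R^{(2)}(\widehat w_A)$. The estimator $\widehat w$ minimizes $R^{(2)}$ over the line segments joining $\widehat w_{\widehat A}$ to the other fitted gates.

Step 2 is the star algorithm of Audibert (2007). Fitting within convex pieces and then aggregating follows Rakhlin et al. (2017). The output is a gate depending on at most $2s$ coordinates.

Constrained least squares satisfies (1) with $a_n=\varepsilon_n=0$. A shallow ReLU–softmax network can satisfy it for any $a_n>0$, with $\varepsilon_n=4a_n$. To see this, mix the least-squares gate with a small multiple of the uniform weights and approximate its continuous logits uniformly (Leshno et al., 1993). Network width does not enter the bounds below, because (1) controls complexity through smoothness.

## 4 Statistical Theory

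### 4.1 Setup and Regularity Conditions

Fix $s\ge1$, $\nu>0$ and $q\in(1,\infty]$ with $\nu q>s$. Each $\mathcal W_A(L)$ is then convex and compact in the uniform norm. Constants $c,C>0$ depend only on $(s,\nu,q)$ unless stated otherwise. The parameters $n\ge2$, $M\ge2$, $d\ge s$ and $L\ge1/M$ are arbitrary.

**Assumption 4.1** (Sampling). *The observations are independent with common law $\mathbb P$. Almost surely, $|Y|\le1$ and $|f_m(X)|\le1$ for every $m$.*

Nothing further is assumed about the design or the conditional mean. Put

$$p=\frac s\nu,\qquad t=\frac{n}{(LM)^p},\qquad 
\Phi=\begin{cases}\min\big\{M^{\frac{2-p}{2+p}}\,t^{-\frac2{2+p}},\ t^{-1/2}\big\},&p<2,\\[2pt] t^{-1/p},&p\ge2.\end{cases}$$

The number $t\le n$ acts as an effective sample size. With $\log_+=\max(\log,0)$, define

$$\Psi_n=\min\left\{1,\ \Phi+\sqrt{\frac{\log_+(M/\sqrt n)}{n}}+\frac{\log d}{n}\right\}. \tag{2}$$

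Let $\overline\Phi=\Phi\log(e+t)$ if $p=2$, and $\overline\Phi=\Phi$ otherwise. Define $\overline\Psi_n$ by (2) with $\overline\Phi$ in place of $\Phi$.

### 4.2 Sparse-Oracle Risk

**Theorem 4.2** (Sharp sparse-oracle inequality). *Under Assumption 4.1,*

$$\mathbb E\big(R(\widehat w)-R_s^\star\big)_+\le C\,\overline\Psi_n+12a_n+2\varepsilon_n .$$

The three terms in (2) are the costs of learning the state dependence, searching a large library, and finding the state coordinates.

The first term improves on a coordinatewise covering argument. Covering each weight at precision $\delta/M$ gives entropy of order $M(LM/\delta)^p$. Balancing this against $n\delta^2$ gives $(M/t)^{2/(2+p)}$. For $p<2$, that exceeds $\Phi$ by a factor of at least $M^{p/(2+p)}$.

### 4.3 Minimax Optimality

Define

$$\mathfrak M=\inf_{\widetilde w}\ \sup_{\mathbb P}\ \big\{\mathbb E R(\widetilde w)-R_s^\star\big\}.$$

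The supremum is over all laws of $(Y,\boldsymbol f(X),S)$ allowed by Assumption 4.1. The infimum is over all rules that return a gate, with no smoothness or sparsity restriction.

**Theorem 4.3** (Minimax excess risk). *We have*

$$c\,\Psi_n\le\mathfrak M\le C\,\overline\Psi_n .$$

*In particular, $\mathfrak M\asymp\Psi_n$ whenever $\nu\ne s/2$. If $\nu\ge s/2$, the lower bound also holds for arbitrary predictors, even when the oracle equals the conditional mean.*

### 4.4 Libraries with Limited Redundancy

For large $M$, the hardest libraries contain groups of identical models. Small changes in their individual weights add up to a large change in the prediction. To limit this redundancy, let $\mathfrak M_\rho$ be the minimax risk under the additional condition

$$\mathbb E[\boldsymbol f(X)\boldsymbol f(X)'\mid S]\preceq\rho I_M. \tag{3}$$

The condition is vacuous when $\rho=M$. Assumption 4.2 of Arvanitis and Stengos (2026) implies it with $\rho=C_F^2+\sigma_F^2$, so bounded $\rho$ covers the case in which their constants do not grow with $M$. Put $\kappa=M/\rho$, $\lambda=\log(nM)$, and

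$$\Phi_\rho=\begin{cases}\Phi\,\kappa^{-(1/2-1/p)_+},&\kappa\le t,\\[2pt] \big((\rho L)^p/n\big)^{1/(2+2p)},&\kappa>t,\end{cases}\qquad \Psi_{n,\rho}=\min\Big\{1,\ \Phi_\rho+\frac{\log d}{n}\Big\}.$$

**Theorem 4.4** (Effect of redundancy). *Let $q=\infty$, $1\le\rho\le M$ and $L\ge1/\rho$. Then*

$$c\lambda^{-2}\,\Psi_{n,\rho}\le\mathfrak M_\rho\le C\lambda\,\Psi_{n,\rho}. \tag{4}$$

*If $M\ge(32\rho n)^2$, then for every $\nu>0$,*

$$\mathfrak M_\rho\asymp\min\left\{1,\ \Big(\frac{(\rho L)^p\log M}{n}\Big)^{1/(2+2p)}+\frac{\log d}{n}\right\}. \tag{5}$$

The upper bound uses a variant of Step 1 that evaluates each gate through a piecewise polynomial approximation.

### 4.5 Implications

For fixed $L$, the middle term of (2) can be dropped, and Theorem 4.3 gives the rates in the abstract. It also gives, including at $\nu=s/2$,

$$\mathfrak M\to0\quad\Longleftrightarrow\quad M=o(n^{\nu/s})\ \text{ and }\ \log d=o(n).$$

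Table 1 shows the resulting regimes. Limited redundancy has no polynomial effect until $M$ reaches $n^{\nu/(\nu+s)}$. Beyond that point, additional models cost only logarithmic factors.

**Table 1:** Minimax excess risk for $\nu>s/2$ and fixed $L,d$

| Library size | Arbitrary library, up to constants | Bounded $\rho$ and $q=\infty$, up to logarithms |
|---|---|---|
| $M\le n^{\nu/(2\nu+s)}$ | $Mn^{-2\nu/(2\nu+s)}$ | $Mn^{-2\nu/(2\nu+s)}$ |
| $n^{\nu/(2\nu+s)}\le M\le n^{\nu/(\nu+s)}$ | $M^{s/(2\nu)}n^{-1/2}$ | $M^{s/(2\nu)}n^{-1/2}$ |
| $n^{\nu/(\nu+s)}\le M\le n^{\nu/s}$ | $M^{s/(2\nu)}n^{-1/2}$ | $n^{-\nu/(2\nu+2s)}$ |
| $M\ge n^{\nu/s}$ | $1$ | $n^{-\nu/(2\nu+2s)}$ |

Boundedness and independence can be relaxed at a logarithmic cost.

**Corollary 4.5** (Sub-Gaussian and dependent data). *Suppose the observations are stationary and $\beta$-mixing at a fixed exponential rate, and that $Y,f_1(X),\dots,f_M(X)$ have uniformly bounded sub-Gaussian norms. Apply the estimator to every $k_n$-th observation, where $k_n=\lceil C_0\log n\rceil$ and $C_0$ is sufficiently large. Then*

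$$\big(R(\widehat w)-R_s^\star\big)_+=O_p\Big(\log(nM)\big(\overline\Psi_{\lfloor n/k_n\rfloor}+a_n\big)+\varepsilon_n\Big).$$

For fixed $M,L,d$, the resulting exponent is $\min\{2\nu/(2\nu+s),\nu/s\}$. The balanced exponent of Arvanitis and Stengos is smaller than $\nu/(2\nu+s)$. At $\nu=s=2$, for example, the two rates are $n^{-2/3}$ and $n^{-2/7}$, up to logarithms.

## 5 Conclusion

State-dependent weights change how model averaging scales with the library. Fixed weights can be learned whenever $\log M=o(n)$. Smooth gates of fixed radius can be learned over arbitrary libraries only when $M=o(n^{\nu/s})$. Bounded redundancy restores the larger range, at the slower exponent $\nu/(2\nu+2s)$.

Some questions remain open. We have not closed the logarithmic gaps at $\nu=s/2$ and in (4), and we do not treat $q=1$. The lower bounds for $\nu<s/2$ and in Theorem 4.4 concern gates, and leave open what predictors of other forms can achieve. Corollary 4.5 does not cover every dependence structure allowed by the high-level concentration assumption of Arvanitis and Stengos. Finally, our estimator searches all supports, and we make no claim about greedy selection or neural optimization.

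---

# Supplement: Proofs

Write $\Lambda=LM\ge1$, so that $t=n/\Lambda^p$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\omega(U)=\mathbb E\sup_{h\in U}\langle g,h\rangle$ denote Gaussian width.

## S.1 Published Results Used

Besides Dudley's entropy integral and Bernstein's inequality, we use the following facts.

**(F1) Entropy** (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967). For every $\delta>0$, the unit ball of $W^{\nu,q}([0,1]^s)$ has a uniform-norm $\delta$-net of log-cardinality at most $C\delta^{-p}$.

**(F2) Local approximation** (Birman and Solomjak, 1967; Dupont and Scott, 1980). Partition $[0,1]^s$ into dyadic cubes $Q$ of side $2^{-j}$. Let $P_j$ be the Lebesgue $L^2$ projection onto piecewise polynomials of degree less than $\nu$. Then

$$\Big\|\big(\|v-P_jv\|_{L^\infty(Q)}\big)_Q\Big\|_{\ell_q}\le C2^{-j(\nu-s/q)}\|v\|_{\nu,q}.$$

**(F3) Contraction** (Meir and Zhang, 2003). For independent uniform signs $e_i$, $D$-Lipschitz functions $\psi_i$, a bounded set $T\subset\mathbb R^n$ and a bounded function $\gamma$ on $T$,

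$$\mathbb E\sup_{h\in T}\Big\{\sum_ie_i\psi_i(h_i)+\gamma(h)\Big\}\le\mathbb E\sup_{h\in T}\{D\langle e,h\rangle+\gamma(h)\}.$$

**(F4) Wills functional** (Vitale, 1996). For bounded $T\subset\mathbb R^n$,

$$\mathbb E\exp\sup_{h\in T}\{\langle g,h\rangle-\|h\|_2^2/2\}\le e^{\omega(T)}.$$

**(F5) Star aggregation** (Audibert, 2007). Suppose the response and $J$ fixed predictors are bounded by one. With $n$ independent observations and probability at least $1-\delta$, the risk of the star estimator exceeds that of the best predictor by at most $C\log(eJ/\delta)/n$.

**(F6) Assouad and Fano bounds** (Tsybakov, 2009, Theorems 2.2, 2.5 and 2.12). Consider laws with a common design, $Y\in\{\pm1\}$, and conditional means bounded by $1/2$. Their Kullback–Leibler divergences are at most $4/3$ times the squared $L^2$ distances between the means. The minimax squared $L^2$ error is consequently at least:

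- (a) $c\sum_j\|h_j\|^2$, if the means are all sums $\sum_j\pm h_j$ of orthogonal functions with $n\|h_j\|^2\le1$;
- (b) $c\Delta$, if there are $J\ge2$ means with pairwise squared distances in $[\Delta/4,\Delta]$ and $n\Delta\le c_0\log J$, where $c_0>0$ is an absolute constant.

**(F7) Packing** (Massart, 2007, Lemma 4.10). If $1\le k\le M/4$, there are at least $\exp(ck\log(M/k))$ subsets of $\{1,\dots,M\}$ of size $k$ whose pairwise symmetric differences have size at least $k/2$.

## S.2 Localization

Say that $T\subset\mathbb R^n$ has *complexity at most $\Gamma$* if $T\subseteq E+V+U$, where $E$ is a subspace, $V$ is finite, $U$ is bounded, and

$$\dim E+\log|V|+\omega(U)\le\Gamma.$$

Translations and orthogonal projections preserve this property. The next lemma combines the offset method of Liang et al. (2015) with a covering bound for the Wills functional of the type used by Mourtada (2023).

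**Lemma S.1.** *Let $\mathcal F$ be a convex class of predictors bounded by $b\ge1$, with risk minimizer $f^*$, and let $|Y|\le1$. Suppose that, on every sample of size $n$, the evaluation vectors of $\mathcal F$ have complexity at most $\Gamma$. Writing $R_n$ for empirical risk,*

$$\mathbb E\sup_{f\in\mathcal F}\Big\{R(f)-R(f^*)-2\big(R_n(f)-R_n(f^*)\big)\Big\}\le Cb^2\,\Gamma/n.$$

*Proof.* Put $h=f-f^*$ and $\ell_h=h^2-2(Y-f^*)h$. Convexity gives $\mathbb P\ell_h\ge\mathbb Ph^2$. Hence

$$\mathbb P\ell_h-2\mathbb P_n\ell_h\le(\mathbb P-\mathbb P_n)\big(2\ell_h-\tfrac12h^2\big)-\tfrac12(\mathbb P+\mathbb P_n)h^2.$$

By symmetrization, the expected supremum is at most

$$\frac2n\,\mathbb E\sup_h\sum_i\big\{e_i\psi_i(h_i)-\tfrac12h_i^2\big\},\qquad \psi_i(x)=\tfrac32x^2-4(Y_i-f_i^*)x,$$

where subscripts denote evaluation at observation $i$. Each $\psi_i$ is $14b$-Lipschitz on $[-2b,2b]$. Apply (F3), and then Jensen's inequality with $g_i=e_i|g_i|$. With $D=14b\sqrt{\pi/2}$, the bound becomes

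$$\frac{2D^2}{n}\,\mathbb E\sup_{h\in T}\{\langle g,h\rangle-\|h\|_2^2/2\},$$

where $T$ is the evaluation set of $(\mathcal F-f^*)/D$. Since $D\ge1$, this set has complexity at most $\Gamma$.

Condition on the sample, write $T\subseteq E+V+U$, and let $\Pi$ project onto $E^\perp$. The component of $h$ in $E$ contributes at most $\|(I-\Pi)g\|_2^2/2$, whose mean is $\dim E/2$. By Jensen's inequality and (F4), the orthogonal component contributes in expectation at most

$$\log\sum_{v\in V}\exp\omega(\Pi v+\Pi U)\le\log|V|+\omega(U).\qquad\square$$

## S.3 Multiscale Complexity of Simplex-Valued Gates

Fix $A$ and any $n$ observations. If $|A|<s$, add dummy coordinates, which increases Sobolev norms by at most a constant factor. We thus regard the states $S_i$ as points of $[0,1]^s$. Put

$$N_j=2^{js},\qquad z_j=\Lambda2^{-j\nu},\qquad\text{so that}\qquad \sqrt{N_j}=\Lambda^{p/2}z_j^{-p/2}.$$

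Let $\varphi_{jk}$ enumerate the monomials of degree less than $\nu$, rescaled to the dyadic cubes of level $j$ and set to zero elsewhere. There are at most $CN_j$ of them. They are bounded by one, and at most $C$ are nonzero at any point. For $w\in\mathcal W_A(L)$, set $P_{-1}=0$ and write

$$(P_j-P_{j-1})w_m=\sum_k\theta_{jkm}\varphi_{jk}.$$

By (F2), the sum over $j$ converges uniformly to $w_m$. The coefficients satisfy

$$\sum_m|\theta_{jkm}|\le C\quad(j\ge0),\qquad\qquad \|\theta_{j\cdot m}\|_{\ell_q}\le \frac{Cz_jN_j^{1/q}}{M}\quad(j\ge1). \tag{S1}$$

For the first bound, $\theta_{jkm}$ is the integral of $w_m$ against a kernel that does not depend on $m$ and has $L^1$ norm at most $C$. The claim follows from $w_m\ge0$ and $\sum_mw_m=1$. The second bound follows from (F2) at levels $j$ and $j-1$, equivalence of norms on polynomials, and the fact that $P_j-P_{j-1}$ annihilates constants.

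Define

$$G_{km}=\frac1{\sqrt n}\sum_ig_i\varphi_{jk}(S_i)f_m(X_i),\qquad W_j=\mathbb E\sup_{w\in\mathcal W_A(L)}\sum_{k,m}\theta_{jkm}G_{km}.$$

The level-$j$ parts of the prediction vectors form a set of Gaussian width $\sqrt n\,W_j$.

**Lemma S.2** (Width of one level). *Let $\bar q=\min(q,2)$. For $j\ge1$,*

$$W_j\le C\Lambda^{p/2}\times\begin{cases}z_j^{-p/4},&z_j\ge1,\\ z_j^{(\bar q-p)/2},&z_j<1.\end{cases} \tag{S2}$$

*If $q>2$ and $j\ge1$, then also*

$$W_j\le C\Lambda N_j^{1/q-1/p}\,n^{1/2-1/q}. \tag{S3}$$

*For every $j\ge0$,*

$$W_j\le C\sqrt{N_j\log M}. \tag{S4}$$

*Proof.* Each $G_{km}$ is a centered Gaussian with variance at most $\sigma_k^2=\mathbb P_n\varphi_{jk}^2$, and $\sum_k\sigma_k^2\le C$. Let $\bar q'\in[2,\infty)$ be conjugate to $\bar q$, and put $D_j=z_jN_j^{1/\bar q}$. By (S1) and Hölder's inequality, $\|\theta_{j\cdot m}\|_{\ell_{\bar q}}\le CD_j/M$.

For $\delta>0$ and $\gamma\in(0,1]$, take thresholds $\tau_k=\sigma_k(\sigma_k/\delta)^\gamma$. Then

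$$\mathbb E(|G_{km}|-\tau_k)_+^{\bar q'}\le C_\gamma\min(\sigma_k,\delta)^{\bar q'}.$$

This is immediate if $\sigma_k\le\delta$. Otherwise it follows from the Gaussian tail bound $\mathbb E(|g_1|-y)_+^{\bar q'}\le C_\gamma y^{-\bar q'/\gamma}$ for $y\ge1$.

Use $|G_{km}|\le\tau_k+(|G_{km}|-\tau_k)_+$. In the first part, sum over $m$ using the simplex bound in (S1). In the second part, apply Hölder's inequality over $k$ for each $m$. This gives

$$W_j\le C\delta^{-\gamma}\sum_k\sigma_k^{1+\gamma}+C_\gamma D_j\Big(\sum_k\min(\sigma_k,\delta)^{\bar q'}\Big)^{1/\bar q'}. \tag{S5}$$

If $z_j\ge1$, choose $\gamma=\min(1,p/4)$ and $\delta=1/(z_j\sqrt{N_j})$. Since $\sum_k\sigma_k^{1+\gamma}\le CN_j^{(1-\gamma)/2}$, the first term of (S5) is at most $Cz_j^{\gamma}\sqrt{N_j}$. The second is at most $Cz_jN_j\delta=C\sqrt{N_j}$.

If $z_j<1$, choose $\gamma=1$ and $\delta=D_j^{-\bar q/2}$. Since $\min(\sigma_k,\delta)^{\bar q'}\le\delta^{\bar q'-2}\sigma_k^2$,

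$$W_j\le C\delta^{-1}+CD_j\delta^{2/\bar q-1}\le CD_j^{\bar q/2}=Cz_j^{\bar q/2}\sqrt{N_j}.$$

These two cases prove (S2).

For (S3), let $q'\in[1,2)$ be conjugate to $q$. At most $Cn$ of the $\sigma_k$ are nonzero, so $\mathbb E\|G_{\cdot m}\|_{\ell_{q'}}\le C\|\sigma\|_{\ell_{q'}}\le Cn^{1/2-1/q}$. Now apply Hölder's inequality and (S1).

Finally, (S1) gives $W_j\le C\sum_k\mathbb E\max_m|G_{km}|\le C\sqrt{\log M}\sum_k\sigma_k$, which proves (S4). $\square$

**Proposition S.3.** *Suppose $t\ge1$ and $\ell:=\log(e+M/\sqrt n)\le n$. The prediction vectors of $\mathcal W_A(L)$ have complexity at most*

$$Cn\overline\Phi+C\sqrt{n\log_+(M/\sqrt n)}.$$

*Proof.* **Case 1: $p<2$ and $M\le\sqrt t$.** Put $\delta=(L^p/n)^{1/(2+p)}$. Then $\Phi=M\delta^2$ and $M\delta=(M^2/t)^{1/(2+p)}\le1$. Hence $\delta\le L$ and $n\delta^2=(L/\delta)^p\ge1$.

By (F1), each $w_m$ is the sum of a constant, an element of a net of log-cardinality at most $Cn\delta^2$, and a remainder bounded by $\delta$. The constants generate a subspace $E$ of dimension at most $M$. The net elements generate a set $V$ with $\log|V|\le CMn\delta^2$.

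For each $m$, the remainders have uniform entropy at most $C(L/y)^p$ at scales $y\le2\delta$. Dudley's integral bounds the total width of their contributions by

$$CM\sqrt n\int_0^{2\delta}(L/y)^{p/2}\,dy\le CMn\delta^2.$$

The complexity is therefore at most $Cn\Phi$.

**Case 2: all remaining parameters.** Here $\Phi\ge t^{-1/2}\ge n^{-1/2}$. We first show that

$$\sum_{j\ge1}W_j\le C\sqrt n\,\overline\Phi. \tag{S6}$$

By (S2), the levels with $z_j\ge1$ contribute at most $C\Lambda^{p/2}=C\sqrt{n/t}$. If $p<2$, then $p<\bar q$, and the other levels obey the same geometric bound.

If $p\ge2$, then $q>p\ge2$ and $\bar q=2$. By (S2), a level with $\Lambda^p<N_j\le n$ contributes at most $C\Lambda N_j^{1/2-1/p}$. These levels sum to at most $C\Lambda\log(e+t)$ if $p=2$, and to at most $C\Lambda n^{1/2-1/p}$ if $p>2$. By (S3), the levels with $N_j>n$ sum to at most $C\Lambda n^{1/2-1/p}=C\sqrt n\,t^{-1/p}$. This proves (S6).

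For level zero we use Maurey's sampling argument, in the manner of Bellec (2019). By (S1), the level-zero vectors lie in the convex hull of $M'\le CM$ vectors of norm at most $C\sqrt n$. Let $k=\lceil\sqrt{n/\ell}\,\rceil$, and let $V$ be the set of averages of $k$ of these vectors, with repetitions allowed. Then

$$\log|V|\le k\log\big(e(1+M'/k)\big)\le Ck\ell\le C\sqrt{n\ell}.$$

Every $x$ in the hull is the mean of a random $\bar x\in V$ with $\mathbb E\|\bar x-x\|_2^2\le Cn/k$. If $v(x)$ is a point of $V$ nearest to $x$, then $\mathbb E\|\bar x-v(x)\|_2\le C\sqrt{n/k}$. Therefore

$$\langle g,x-v(x)\rangle=\mathbb E_{\bar x}\langle g,\bar x-v(x)\rangle\le C\sqrt{\frac nk}\ \max_{v\ne v'\in V}\frac{\langle g,v-v'\rangle}{\|v-v'\|_2}.$$

The maximum has mean at most $2\sqrt{\log|V|}$, so the residuals $x-v(x)$ have width at most $C\sqrt{n\ell}$.

Let $U$ consist of these residuals plus the contributions of all levels $j\ge1$. The complexity is at most $C\sqrt{n\ell}+Cn\overline\Phi$. The claim follows because $\ell\le2+\log_+(M/\sqrt n)$ and $\sqrt n\le n\Phi$. $\square$

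## S.4 Proofs of Theorem 4.2 and Corollary 4.5

*Proof of Theorem 4.2.* If $t<1$ or $\ell>n$, then $\Psi_n\ge c$, and the claim follows because all risks lie in $[0,4]$.

Otherwise, let $(A,w^*)$ attain $R_s^\star$. Choose $w\in\mathcal W_A(L)$ within distance $a_n$ of $\widehat w_A$, as in (1). Their losses differ pointwise by at most $4a_n$, so $R^{(1)}(w)-R^{(1)}(w^*)\le\varepsilon_n+4a_n$.

Proposition S.3 also applies to samples of size $\lfloor n/2\rfloor$, by coordinate projection. The supremum in Lemma S.1 is nonnegative, so the lemma gives

$$\mathbb E\big(R(\widehat w_A)-R_s^\star\big)_+\le C\overline\Phi+C\sqrt{\frac{\log_+(M/\sqrt n)}n}+12a_n+2\varepsilon_n.$$

There are at most $(d+1)^s$ supports. Apply (F5) conditionally on the first subsample and integrate its tail bound. Step 2 then adds at most $C(1+\log d)/n$. Since $\Phi\ge1/n$ and excess risk is at most four, the theorem follows. $\square$

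*Proof of Corollary 4.5.* Constants here also depend on the mixing and tail parameters. For large $C_0$, the retained sample is within total variation distance $n\beta(k_n)=o(1)$ of an independent sample (Yu, 1994).

Let $\Xi=\max\{|Y|,|f_1(X)|,\dots,|f_M(X)|\}$. For $b=C\sqrt{\log(nM)}$, we have $\mathbb P(\Xi>b)\le(nM)^{-4}$. Replacing $\mathbb P$ by its conditional law given $\Xi\le b$ changes the sample distribution by $o(1)$ in total variation. Every gate has loss at most $4\Xi^2$, and $\mathbb E\Xi^4\le CM$. By Cauchy–Schwarz, the replacement changes all risks by at most $C/n$.

Under the conditional law, divide $Y$ and the library by $b$. Theorem 4.2 and Markov's inequality complete the proof. $\square$

## S.5 Proof of Theorem 4.3

The upper bound is Theorem 4.2 with $a_n=\varepsilon_n=0$. For the lower bound, it suffices to treat the three terms of (2) separately. Throughout, $\eta>0$ is a sufficiently small constant. Unused models are zero and receive zero oracle weight, and unused state coordinates are zero.

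For $N=m^s$, divide $[0,1]^s$ into $N$ equal cubes $Q$ with centers $x_Q$. Let $\chi_Q$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside $Q$, with $\chi_Q(x_Q)=1$. Then

$$\Big\|\sum_Q\zeta_Q\chi_Q\Big\|_{\nu,q}\le CN^{1/p}\qquad\text{whenever }|\zeta_Q|\le1. \tag{S7}$$

Indeed, derivatives of order $k$ are bounded by $Cm^k$, and their increments by $Cm^k\min(1,m|x-y|)$. Inserting these bounds in the norm gives $Cm^\nu$.

In the first two steps we may assume $t\ge1$. Otherwise decrease $L$ until $t=1$, which cannot increase $\mathfrak M$.

**Step 1: The term $\Phi$ for $p\le2$.** Put

$$K=\Big\lceil\tfrac14\min(M,\sqrt t)\Big\rceil,\qquad r=\Big\lfloor\frac M{2K}\Big\rfloor\ge\frac{M}{4K},\qquad \delta=(K^pt)^{-1/(2+p)}.$$

Since $K\le\sqrt t$, we have $K\delta\le1$ and $n\delta^2=(\Lambda/(K\delta))^p\ge1$. Choose $N=m^s\in[n\delta^2,2^sn\delta^2]$, and let $S$ be uniform on the centers. Independently of $S$, take independent uniform signs $\xi_1,\dots,\xi_K$. The library contains $r$ copies of each of $\pm\xi_k$.

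For signs $\zeta_{kQ}$, put $u_k=\eta\delta\sum_Q\zeta_{kQ}\chi_Q$. Give each copy of $\pm\xi_k$ the weight $(1\pm Ku_k)/(2Kr)$. These weights are nonnegative and sum to one. By (S7), each differs from a constant by a function of norm at most

$$\frac{C\eta\delta N^{1/p}}{r}\le\frac{C\eta\Lambda}{Kr}\le L.$$

The predictor is $\sum_ku_k(S)\xi_k$, which is bounded by $\eta$. Let $Y\in\{\pm1\}$ have this conditional mean. Excess risk is then squared $L^2$ error.

The $KN$ functions $\eta\delta\chi_Q\xi_k$ are orthogonal, with squared norms $\eta^2\delta^2/N\le1/n$. By (F6a), the minimax error is at least

$$cK\delta^2=cK^{\frac{2-p}{2+p}}t^{-\frac2{2+p}}\ge c\Phi.$$

**Step 2: The term $\Phi$ for $p>2$.** Let $\lfloor M/2\rfloor$ models equal one and the others zero. Every gate then predicts a value $u(S)\in[0,1]$.

Choose $N=m^s\in[4n,2^{s+2}n]$, and draw a set $T$ of $\lfloor N/4\rfloor$ cubes uniformly. Put $D=3N-2|T|$. Given $T$, let $(S,Y)$ have mass $1/D$ at $(x_Q,1)$ for every $Q$, and mass $2/D$ at $(x_Q,-1)$ for every $Q\notin T$. Writing $u_Q=u(x_Q)$,

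$$R-1=\frac1D\Big[\sum_{Q\in T}(u_Q^2-2u_Q)+\sum_{Q\notin T}(3u_Q^2+2u_Q)\Big]. \tag{S8}$$

All sets $T$ that avoid the cubes with an observed negative response have the same likelihood. The posterior is uniform on these sets. Whatever the sample, every cube therefore belongs to $T$ with posterior probability at most $|T|/(N-n)\le1/2$. By (S8) and $u_Q\ge0$, every gate-valued rule has Bayes risk at least one.

Now let $\delta=\eta t^{-1/p}\le1$ and $u=\delta\sum_{Q\in T}\chi_Q$. By (S7), $\|u\|_{\nu,q}\le C\eta\Lambda$. Spreading $u$ equally over the unit models and $1-u$ over the zero models gives an admissible gate. Its risk is at most $1-\delta|T|/D\le1-\delta/24$. Thus $\mathfrak M\ge ct^{-1/p}$.

**Step 3: The library term.** If $M\le\sqrt n$, this term vanishes. If $\sqrt n<M<8\sqrt n$, it is at most $2n^{-1/2}\le2\Phi$.

Otherwise put $\ell_0=\log(M/\sqrt n)$ and $k=\lceil\sqrt{n/\ell_0}\,\rceil\le2\sqrt n\le M/4$. Let $f_m=\eta\xi_m$ for independent uniform signs $\xi_m$. Take as conditional means the averages of the models over the subsets in (F7). These correspond to constant gates. Their squared distances lie in $[\eta^2/(2k),2\eta^2/k]$, and their number $J$ satisfies $\log J\ge ck\ell_0\ge cn/k$. By (F6b),

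$$\mathfrak M\ge c/k\ge c\min\{1,\sqrt{\ell_0/n}\}.$$

**Step 4: The support term.** Suppose $d\ge2$, and let $S$ be uniform on $\{0,1\}^d$. Use $r=\lfloor M/2\rfloor$ copies of each constant $\pm1$. Take conditional means

$$u_j=\delta(2S_j-1),\qquad j\le d,\qquad\delta=\eta\min\{1,\sqrt{\log d/n}\}.$$

The weights $(1\pm u_j)/(2r)$ are admissible because $C\delta/r\le L$. All pairwise squared distances equal $2\delta^2$, so (F6b) gives $\mathfrak M\ge c\min\{1,\log d/n\}$.

Steps 1, 3 and 4 use correctly specified models and apply to arbitrary predictors. This proves the last assertion. $\square$

## S.6 Proof of Theorem 4.4

### S.6.1 Upper Bounds

Fix $J\ge0$. In Step 1 of Section 3, choose $w\in\mathcal W_A(L)$ to minimize the empirical risk of $f_{P_Jw}$, and return $w$ itself. Step 2 is unchanged.

Put $u=LN_J^{-1/p}$. Pointwise, (F2) gives $\|w-P_Jw\|_\infty\le Cu$, and the kernel argument for (S1) gives $\|P_Jw\|_1\le C$. Hence $\|w-P_Jw\|_2^2\le C\min(u,Mu^2)$. By (3) and Cauchy–Schwarz, the risks of $f_w$ and $f_{P_Jw}$ differ by at most $C\sqrt{\rho\min(u,Mu^2)}$.

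The predictors $f_{P_Jw}$ form a convex class bounded by $C$, with complexity at most $\sqrt n\sum_{j\le J}W_j$. Lemma S.1 and (F5) yield

$$\mathfrak M_\rho\le C\Big(\frac1{\sqrt n}\sum_{j=0}^JW_j+\sqrt{\rho\min(u,Mu^2)}+\frac{1+\log d}n\Big), \tag{S9}$$

where each $W_j$ is maximized over samples and supports.

Let $\Theta=((\rho L)^p\log M/n)^{1/(2+2p)}$. If $\Theta\le1$, take the smallest $J$ with $N_J\ge(\rho L/\Theta^2)^p$. By (S4), the first two terms of (S9) are at most $C\Theta$. If $\Theta>1$, use $\mathfrak M_\rho\le4$. This proves the upper bound in (5), and that in (4) when $\kappa>t$.

If $\kappa\le t$ and $p>2$, take the smallest $J$ with $N_J\ge n/\kappa$. Here $\Phi_\rho\ge t^{-1/2}\ge n^{-1/2}$. By (S4), $W_0/\sqrt n\le C\sqrt\lambda\,\Phi_\rho$. By (S2),

$$\frac1{\sqrt n}\sum_{j=1}^JW_j\le Ct^{-1/2}+\frac{C\Lambda}{\sqrt n}\Big(\frac n\kappa\Big)^{1/2-1/p}\le C\Phi_\rho.$$

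Also $\sqrt{\rho M}\,u\le\Phi_\rho$, so (S9) gives the required bound.

If $\kappa\le t$ and $p\le2$, apply Theorem 4.2. Its library term is at most $\sqrt\lambda\,\Phi$, and $\overline\Phi\le C\lambda\Phi$.

### S.6.2 Lower Bounds

It suffices to construct laws satisfying (3) with $C\rho$ in place of $\rho$. Rescaling $Y$ and the library then restores (3) at the cost of a constant factor. The following construction hides a useful model in each of several blocks of slightly harmful ones.

**Lemma S.4** (Hidden models). *There is $c_1\in(0,1/32]$ with the following property. Let $G\ge1$ and $B\ge16$ be integers with $GB\le\kappa/2$. Let $N\ge1$, $0<a\le1/2$ and $v>0$ be real numbers, and put $x=\log(16M/v)$. Suppose*

$$Ga^2\le1,\qquad v\le\min\{a,\ 1/G,\ c_1\rho LN^{-1/p}\}, \tag{S10}$$

$$a\Big(\frac{an}N+\sqrt{\frac{xn}N}+x\Big)\le c_1\log B. \tag{S11}$$

*Then $\mathfrak M_\rho\ge cGva$.*

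*Proof.* Round $N$ up to an $s$-th power of an integer. This preserves (S11) and changes the last bound in (S10) by at most a factor $2^\nu$.

Let $S$ be uniform on the $N$ centers, and let $Y$ be an independent uniform sign. For each cube $Q$ and block $\gamma\le G$, draw a hidden index uniformly from $\{1,\dots,B\}$, independently. Given $S=x_Q$, let $\xi_{\gamma k}$, for $\gamma\le G$ and $k\le B$, be independent signs that are independent of $Y$. Their mean is $a$ at the hidden index and $-a/\sqrt B$ elsewhere.

The library contains $r=\lfloor\rho\rfloor$ copies of each $Y\xi_{\gamma k}$. The remaining models, at least $M/2$ in number, are zero. If $\mu$ is the conditional mean vector of $\xi$, then $\|\mu\|_2^2\le2Ga^2\le2$. The matrix in (3) therefore has norm at most $r(1+\|\mu\|_2^2)\le3\rho$.

*The oracle.* On cube $Q$, give each copy of each hidden model weight $v\chi_Q/r$. Spread the remaining weight equally over the zero models. This defines a gate because $Gv\le1$. Since $rG\le M/2$, (S7) shows that each weight differs from a constant by a function of norm at most $CvN^{1/p}/r$. This is at most $L$ when $c_1$ is small. The risk of the gate is at most

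$$(1-Gva)^2+Gv^2\le1-Gva/2.$$

*An arbitrary rule.* Fix $Q$ and put $T_{\gamma k}=\sum_i\mathbf 1\{S_i=x_Q\}\xi_{i\gamma k}$. In block $\gamma$, the posterior probability of index $k$ is proportional to $\exp(\beta T_{\gamma k})$, where

$$\beta=\operatorname{artanh}a+\operatorname{artanh}(a/\sqrt B)\le2a.$$

By Bernstein's inequality and a union bound, except with probability $2Me^{-x}=v/8$, all these sums satisfy

$$|T_{\gamma k}|\le2\big(an/N+\sqrt{xn/N}+x\big).$$

On this event, (S11) gives $\beta|T_{\gamma k}|\le\frac18\log B$. Every posterior probability is then at most $B^{-3/4}\le1/(1+\sqrt B)$. It follows that every $\mu_{\gamma k}$ has nonpositive posterior mean.

A gate giving total weight $\bar w_{\gamma k}$ to the copies of $Y\xi_{\gamma k}$ has conditional risk at least $1-2\sum\bar w_{\gamma k}\mu_{\gamma k}$. The posterior mean of this bound is at least one on the event above, and at least $1-2a$ always. Averaging over $Q$, the Bayes risk is at least $1-av/4$. It exceeds the oracle risk by at least $Gva/4$. $\square$

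We now prove the lower bound in (4). The support term follows from Step 4 of Section S.5 with $r=\min(\lfloor\rho\rfloor,\lfloor M/2\rfloor)$, using $\rho L\ge1$.

If $\kappa\le64$, every library satisfies (3) with $64\rho$, and $\min(1,\Phi)\ge c\min(1,\Phi_\rho)$. Theorem 4.3 then applies. If $p\le2$ and $\kappa<\sqrt t$, the library in Step 1 of Section S.5 has second-moment norm $2r\le M/K\le4\rho$, so that construction applies.

In the remaining cases $\kappa>64$. Use Lemma S.4 with $B=16$, with $\eta=c_2/\lambda$ for a small constant $c_2$, and with the parameters below. In the last row, $\tau=\max(1,\Phi_\rho^{-2})$. There $\Phi_\rho^{-2}=(\kappa^pt)^{1/(1+p)}$, so $\tau\le\min(\kappa,n)$.

| Case | $N$ | $G$ | $a$ | $v$ |
|---|---|---|---|---|
| $p>2,\ \kappa\le t$ | $n/\kappa$ | $\lfloor\kappa/32\rfloor$ | $\eta\kappa^{-1/2}$ | $\eta\kappa^{-1}(\kappa/t)^{1/p}$ |
| $p\le2,\ \sqrt t\le\kappa\le t$ | $n/t$ | $\lfloor\kappa/32\rfloor$ | $\eta t^{-1/2}$ | $\eta/\kappa$ |
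| $\kappa>t$ | $n/\tau$ | $\lceil\tau/64\rceil$ | $\eta\tau^{-1/2}$ | $\eta/\tau$ |

Substituting $\rho L=\Lambda/\kappa$ shows that $v\le\eta\rho LN^{-1/p}$ in every row. The conditions $N\ge1$, $16G\le\kappa/2$, $Ga^2\le1$ and $v\le\min(a,1/G)$ follow from the case restrictions. Thus (S10) holds.

In each row, $a\sqrt{n/N}=\eta$, $a\le\eta$ and $x\le C\lambda+\log(1/\eta)$. The left side of (S11) is at most $\eta^2+\eta\sqrt x+\eta x$, so (S11) holds for small $c_2$. In each row $Gva\ge c\eta^2\min(1,\Phi_\rho)$, which proves (4).

For (5), let $\eta$ be a small constant and take

$$\tau=\max(1,\Theta^{-2}),\quad N=\max\Big\{1,\frac n{\tau\log M}\Big\},\quad G=\lfloor\tau\rfloor,\quad B=\lfloor\sqrt M\rfloor,\quad a=\frac\eta{\sqrt\tau},\quad v=\frac\eta\tau.$$

Since $\tau\le n$ and $M\ge(32\rho n)^2$, we have $B\ge16$ and $GB\le\kappa/2$. The definition of $\Theta$ and $\rho L\ge1$ give $\rho LN^{-1/p}\ge1/\tau$, so (S10) holds.

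Moreover, $n/N\le\tau\log M$ and $x\le2\log M+\log(1/\eta)$. The left side of (S11) is at most $\eta^2\log M+\eta\sqrt{x\log M}+\eta x$, which is below $c_1\log B$ for small $\eta$. Lemma S.4 gives

$$\mathfrak M_\rho\ge c\tau^{-1/2}=c\min(1,\Theta).$$

Together with the support term, this proves (5). $\square$
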